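# Exact Efficiency and Cartels in Multiperiod Groundwater Markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the groundwater banking game of Cialenco and Ludkovski with $J$ risk-neutral farmers of comparable size, smooth aggregate demand, a capped bank and a finite horizon $T$. Suppose the banking limits apply to the basin total and each farmer has a large enough credit line. If recharge has a density of bounded variation, allocation rules are Lipschitz and $J$ exceeds a threshold, then a pure Markov equilibrium exists and every sub-game perfect equilibrium is *exactly* efficient. This includes mixed and history-dependent equilibria. Under discounting, the credit line and the threshold do not depend on $T$. The equilibrium is computed from a one-dimensional dynamic program. For the original no-borrowing rule, with finite-state recharge and public randomization, we give explicit inequalities under which one equilibrium, or every equilibrium, of a large nondegenerate market is exactly efficient. Without these conditions, all equilibria are asymptotically competitive if $T\le(1-\varepsilon)\log_2\log_2J$. This is sharp up to a factor of two: in a linear no-borrowing market, a history-dependent cartel causes a loss bounded away from zero for even $T\ge2\log_2\log_2J+6$.

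**Keywords:** groundwater market, water banking, sub-game perfect equilibrium, market power, welfare theorem.

**MSC2020:** 91B76, 91A15, 91A25. **JEL:** C73, D47, Q25.

## 1 Introduction

This paper asks when a market in which farmers bank groundwater rights strategically allocates water efficiently. We use the model of Cialenco and Ludkovski [3]. Each year the farmers receive random pumping rights, decide how many to carry over, and trade the rest at the clearing price. Banking raises the current price and lowers later ones, so every farmer has market power.

In [3], equilibria are computed for two farmers by iterating best responses on a grid of holdings. Two of the problems left open there concern markets with many farmers. One is computation, since the grid grows exponentially and the iteration has no guarantee. The other is to describe the range of equilibria. We address both for risk-neutral farmers and a capped bank, as in the calibrated case study of [3].

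Our starting point is that a groundwater market is closed. Whatever a seller gains from a small price change, the buyers lose, and the buyers can bank too. The incentives to move prices therefore sum to zero. They distort the aggregate first-order condition only when some farmer is stopped by her own banking limit. This suggests a *pooled bank*, in which farmers may borrow what others have saved while the basin total obeys the original limits.

Our first contribution, Theorem 2.3, is an exact welfare theorem for the pooled bank. With smooth recharge, a large enough credit line and finitely many farmers above a threshold, every equilibrium yields the planner's prices and the competitive payoffs in every sub-game. A pure Markov equilibrium exists, and Section 3 computes it on a one-dimensional grid. In a class of linear markets, two farmers suffice.

Second, Theorem 2.5 treats finite-state recharge and covers the original rule. In a large market where the planner faces no ties, explicit inequalities ensure that an exactly efficient equilibrium exists, given public randomization. Stronger inequalities ensure that all equilibria are exactly efficient.

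Third, Section 4 determines, up to a factor of two, the horizon up to which competition alone disciplines all equilibria under the original rule. It is $\log_2\log_2J$. In the worst case, the number of farmers needed to exclude cartels is thus doubly exponential in the horizon. In our example, pooling the bank removes the cartel at every market size and horizon.

### 1.1 Existing Literature on Strategic Banking

The equivalence of competitive storage with a planner's problem is classical [5, 18]. With market power, the outcome of a permit market depends on the initial allocation [11]. Liski and Montero [14] study storable permits with one large agent and a competitive fringe, and find no distortion when that agent's share is small enough. In our game all participants are strategic.

Recent work on strategic storage mostly concerns electricity. Sioshansi [20] observed that producers and consumers distort storage in opposite directions. For $n$ competing batteries with linear prices, the efficiency loss is of order $n^{-2}$ [1], and the worst-case welfare ratio is $(n+1)^2/(n(n+2))$ [13]. Eschenbaum and Greber [7] obtain pure Markov equilibria among prosumers by assuming that continuation values are concave. These works find a distortion at finite market sizes. Our efficiency theorems give zero loss and make no assumption on equilibrium continuation values.

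In static market games, large short sales [15] and limit orders [6] are known to promote Walrasian outcomes. Our farmers submit only bounded quantities, and the game is dynamic and stochastic.

**Remark 1.1.** Several ideas in the proofs have precedents. The one-year game resembles a Lindahl mechanism [22], with the total bank as the public good. Summing directional derivatives to exclude other equilibria follows Rosen [17] and Ui [21]. The relation between equilibria of large dynamic games and their competitive limits is studied in [8, 10]. Our cartel uses multiple terminal equilibria as rewards, as in [2], and magnifies a small reward backward in time, as in Conlon [4]. Here the reward has to be produced by the banking limits themselves.

## 2 Model and Dynamic Equilibrium

There are $J\ge2$ farmers and years $t=0,\dots,T$, with $T\ge1$. Each farmer maximizes expected profit, discounted by $\rho\in(0,1]$. Boldface denotes vectors, and a bar denotes the average over farmers. We write $[x]_I$ for the point of the interval $I$ nearest to $x$.

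### 2.1 Allocations and profit functions

The recharge regime $r_t$ takes finitely many values, and farmer $j$ receives rights $R_j(t)$. The law of $(r_{t+1},\mathbf R(t+1))$ given the past depends only on $(t,r_t)$. Her profit $G_j(t,r,\cdot)$ from water use is continuous and strictly concave on a compact interval. Suppressing $(t,r)$, put
$$\pi_j(p)=\max_x\{G_j(x)-px\},$$
and let $D_j(p)=-\pi_j'(p)$ be the maximizer. The capacity of the bank is $K$ per farmer. The following is assumed throughout.

**Assumption 2.1.** For some $L\ge1$ we have $\rho\ge1/L$, $K\in[1/L,L]$ and $|G_j|\le L$, and allocations and water use lie in $[0,L]$. For each $(t,r)$ there is a price interval in $[1/L,L]$ on which every $D_j$ is $L$-Lipschitz and $\bar D$ has an inverse $P$. Moreover, $1/L\le-P'\le L$, the derivative $P'$ is $L$-Lipschitz, and the domain of $P$ contains $[\bar R(t)-K,\bar R(t)+K]$ for every possible $\bar R(t)$.

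### 2.2 The bank

Fix a *credit line* $\ell\ge0$. In each year $t<T$, the farmers simultaneously request balances $a_j\in\mathcal A:=[-\ell,K+\ell]$. They receive
$$b_j=[a_j+\tau]_{\mathcal A},\qquad\text{where }\tau\text{ is such that }\ \bar b=B:=[\bar a]_{[0,K]}.$$
If $\bar a\in[0,K]$, then $\tau=0$ and all requests are granted. Otherwise they are shifted equally until the total is feasible. Thus $\mathbf b$ is the Euclidean projection of $\mathbf a$ onto $\{\mathbf b\in\mathcal A^J:0\le\bar b\le K\}$. The initial balances lie in this set. In year $T$ all accounts are settled, so $\mathbf b=0$.

Farmer $j$ holds rights $w_j=b_j(t-1)+R_j(t)$, and we put $W=\bar w$. The spot market clears at $p=P(W-B)$, and she earns
$$\pi_j(p)+p\,(w_j-b_j).$$

For $\ell=0$ this is the banking game of [3, Sections 2.4–2.5], with linear utilities and cap $K$. For $\ell>0$ an individual account may be negative or exceed $K$, and debts are enforced. The basin as a whole still never borrows, and the feasible pumping plans are the same for every $\ell$.

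### 2.3 Dynamic programming

We define the competitive benchmark backward in time. Put $p^*(T,W,r)=P(W)$ and $\Pi_j(T,W,r)=\pi_j(P(W))$. For $t<T$ and $B\in[0,K]$, let
$$q(B)=\rho\,\mathbb E[p^*],\qquad Z_j(B)=\rho\,\mathbb E[\Pi_j+p^*R_j(t+1)],\tag{2.1}$$
where $p^*$ and $\Pi_j$ are evaluated at $(t+1,B+\bar R(t+1),r_{t+1})$ and expectations are conditional on $r_t=r$. The return on a banked unit is
$$g(B)=q(B)-P(W-B).$$
Let $B^*=B^*(t,W,r)$ maximize $\int_0^Bg$ over $[0,K]$, and set
$$p^*=P(W-B^*),\qquad \Pi_j=\pi_j(p^*)+B^*g(B^*)+Z_j(B^*),\qquad V_j^*=\Pi_j+p^*w_j.\tag{2.2}$$

By Lemma A.1, $g$ is strictly decreasing, and $B^*$ and $\bar V^*$ are the policy and value of a planner who maximizes average profit. Since $B^*g(B^*)=\max_{b\in[0,K]}b\,g(B^*)$, the quantity $V_j^*$ is the payoff of a price taker who faces the prices $p^*$ and has an account in $[0,K]$.

If next year's payoffs are $V^*$, then this year's game has payoffs
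$$u_j=\Phi_j(B)+b_j\,g(B),\qquad \Phi_j(B)=\pi_j(P(W-B))+P(W-B)\,w_j+Z_j(B).\tag{2.3}$$
Define the *hedge* of farmer $j$ by
$$h_j(B)=\frac{\Phi_j'(B)}{|g'(B)|}=\frac{|P'|\,(w_j-D_j(P))+Z_j'(B)}{|P'|+|q'(B)|},\tag{2.4}$$
with $P$ and $P'$ evaluated at $W-B$. This is the balance at which she is indifferent to a small change in the total bank. When requests are granted,
$$\frac{\partial u_j}{\partial a_j}=g(B)+\frac{|g'(B)|}{J}\,\bigl(h_j(B)-a_j\bigr).\tag{2.5}$$
Lemma A.1 shows that $\bar h(B)=B$. Hence the strategic terms in (2.5) sum to zero.

### 2.4 Sub-game perfect equilibria

All past requests and all shocks to date are observed. Strategies are Borel, and may be mixed and history dependent. A sub-game perfect equilibrium (SPE) is a profile that is a Nash equilibrium after every history.

We also consider *public randomization*, in which an independent uniform signal is observed at the start of each year. Statements about all SPE hold with or without it. We use it only for existence in Theorem 2.5.

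**Definition 2.2.** An SPE is *Walrasian* after a history if its continuation payoffs are $V_j^*$ and, from then on, $B=B^*$ almost surely in every year $t<T$.

In that case prices and individual water use are exactly those of the planner. Put
$$\Lambda=\sum_{s=0}^T\rho^s,\qquad \ell_0=5L^8\Lambda.$$
We consider two classes of markets.

**(S)** Given $(r_t,r_{t+1})$, the average allocation $\bar R(t+1)$ has a density of total variation at most $L$ on $\mathbb R$, and each $R_j(t+1)$ is an $L$-Lipschitz function of $\bar R(t+1)$.

**(Lin)** Every $D_j$ is affine on the price interval. For every $t<T$, regime $r$ and possible $\bar R(t)$, the map $B\mapsto B^*(t,B+\bar R(t),r)$ is affine on $[0,K]$.

Class (S) allows truncated log-normal recharge with proportional or senior/junior allocations. The bank may run empty or fill up.

**Theorem 2.3.** *There is $C=C(L)$ with the following property. Let $\ell\ge\ell_0$, and assume either (S) with $J\ge C\ell^2$, or (Lin) with any $J\ge2$. Then a pure Markov SPE exists, and every SPE is Walrasian after every history. Whenever $0<B^*<K$, farmer $j$ requests and receives $h_j(B^*)$.*

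If $\rho<1$, the choice $\ell=5L^8/(1-\rho)$ makes the threshold independent of $T$. The last assertion determines who holds the bank, which price-taking theory leaves open.

We turn to finite-state recharge, where $\mathbf R(t)$ is a function of $(t,r_t)$. Fix the initial state. Let $W_\omega$ and $B_\omega$ be the planner's stock and bank at node $\omega$ of the scenario tree.

**Definition 2.4.** Let $0<\eta\le1$. The market is *$\eta$-regular* if every nonterminal node is either *active*, meaning $B_\omega\in[\eta,K-\eta]$, or a *corner*, meaning $|g(B_\omega)|\ge\eta$.

At an active node, let $H_j(\omega,c)$ be (2.4) evaluated at $W=W_\omega$, $B=B_\omega$ and $w_j=c+R_j$. It is affine in the incoming balance $c$. Starting from the initial balances, define *target balances* by
$$b_j^\circ(\omega)=H_j\bigl(\omega,b_j^\circ(\text{parent of }\omega)\bigr)$$
at active nodes, and by $b_j^\circ(\omega)=B_\omega$ at corners.

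**Theorem 2.5.** *There is $J_0=J_0(L,\ell,T,\eta)$ such that the following holds in every $\eta$-regular finite-state market with $J\ge J_0$.*

*(a) Let $\ell=0$, and suppose $b_j^\circ(\omega)\in[\eta,K-\eta]$ for all $j$ and all active $\omega$. Then, with public randomization, there is an SPE that is Walrasian from the initial state.*

*(b) Let $\ell\ge0$, and suppose $H_j(\omega,c)\in[-\ell+\eta,K+\ell-\eta]$ for all $j$, all active $\omega$ and all $c\in\mathcal A$. Then every SPE is Walrasian from the initial state, and an SPE exists with public randomization. The hypothesis on $H_j$ is automatic if $\ell\ge\ell_0$.*

The proofs are in Appendix A.

**Remark 2.6.** Some condition on the hedges is needed when $\ell=0$. Let $T=1$ and $0<B^*<K$, and suppose that some $h_j(B^*)$ is negative and none exceeds $K$. An equilibrium with $B=B^*$ almost surely would be pure. By (2.5) it would have $a_j=\max\{h_j(B^*),0\}$, and these requests average to more than $B^*$. So no equilibrium is efficient.

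## 3 Numerical Algorithm

Differentiating (2.2) in $W$ gives, almost everywhere,
$$(-p^{*\prime},\ \Pi_j')=\begin{cases}\bigl((1-\lambda)|P'|,\ \ (1-\lambda)|P'|D_j+\lambda Z_j'\bigr),&0<B^*<K,\\[2pt] \bigl(|P'|,\ \ |P'|(D_j+B^*)\bigr),&B^*\in\{0,K\}.\end{cases}\tag{3.1}$$
Here $\lambda=|P'|/(|P'|+|q'|)$, and all terms are evaluated at the planner's choice. The second line, with $B^*=0$, also covers year $T$.

The equilibrium of Theorem 2.3 is therefore obtained as follows, for $t=T-1,\dots,0$ and each regime.

1. Compute $q$, $q'$ and $Z_j'$ from next year's functions, using (2.1).
2. For each $W$, find $B^*$ by bisection on the decreasing function $g$.
3. Update $p^*$, $p^{*\prime}$ and $\Pi_j'$ by (2.2) and (3.1).
4. Farmer $j$ requests $h_j(B^*)$ if $0<B^*<K$. She requests $-\ell$ if $B^*=0$, and $K+\ell$ if $B^*=K$.

Every stored function has one continuous argument. For a fixed grid and quadrature rule, the work is linear in $J$ and in $T$, and no best responses are iterated. The same recursion yields the quantities in the hypotheses of Theorem 2.5.

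## 4 Comparative Statics in Market Size and Horizon

### 4.1 A bound for all equilibria

The next result needs only Assumption 2.1. Let $p^*(t)$ denote the planner's price process from the given initial state.

**Theorem 4.1.** *For every $\ell\ge0$ there is $C=C(L,\ell)$ such that, in every SPE and every year $t$,*
$$\mathbb E\,|p(t)-p^*(t)|\le C\,T\,J^{-2^{-T-1}}.$$
*The same bound holds for the loss of average payoff relative to the planner.*

For fixed $\varepsilon>0$, the bound tends to zero when $J\to\infty$ and $T\le(1-\varepsilon)\log_2\log_2J$. We now show that the double logarithm is necessary.

### 4.2 Synthetic case study

Fix $\rho\in(0,1)$, let $K=4$, and start from empty accounts. Time consists of $N$ two-year cycles followed by one three-year cycle, so $T=2N+2$. Number the years of each cycle from $i=0$. In year $i$, every farmer has the profit function
$$G(x)=\rho^{-i}\bigl((M+15)x-x^2/2\bigr),\qquad x\in[0,30],$$
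where $M\ge15$. Half of the farmers are of each of two types. Allocations equal $15$ plus the following amounts.

| | two-year cycles | last cycle |
|---|---|---|
| type 1 | $(1,\,-1)$ | $(4,\ 13/2,\ -21/2)$ |
| type 2 | $(-1,\,1)$ | $(-3,\ -9/2,\ 15/2)$ |

Assumption 2.1 holds with $L$ depending only on $\rho$ and $M$. For large $M$, the planner banks nothing before the last cycle.

**Theorem 4.2.** *There are $M$ and $J_1$, depending only on $\rho$, such that the following holds.*

*(a) Let $\ell=0$, let $J\ge J_1$ be even, and let $N>m:=\lceil\log_2\log_2J\rceil$. There is an SPE, without public randomization, in which type 1 hoards water. In each of the first $N-m$ cycles, the opening price exceeds the planner's by $\rho^2/8$. Average profit in each such cycle, discounted to its start, is lower than the planner's by $\rho^4/64$.*

*(b) If $\ell\ge5L^8/(1-\rho)$, then for every even $J\ge2$ and every $N$, all SPE are Walrasian.*

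## 5 Conclusion

In a closed water market, the incentives of buyers and sellers to move prices cancel unless individual banking limits get in the way. Under the hypotheses of Theorem 2.3, a regulator can remove the distortion exactly by pooling those limits, without allowing any additional pumping. With individual limits, a large number of farmers is by itself a weak safeguard.

Our results do not cover risk aversion, under which the strategic terms carry different marginal utilities and need not cancel. The constants are far from optimized. The cartel of Theorem 4.2 is a worst-case construction that uses history-dependent strategies, and we do not know whether Markov equilibria can behave in the same way.

## Appendix A. Proofs

### A.1 Proof of Theorem 2.3

**Lemma A.1.** *The functions $B^*$ and $\bar V^*$ are the planner's policy and value. The policy is $1$-Lipschitz in $W$, and (3.1) holds. The functions $q$ and $Z_j$ are Lipschitz, and almost everywhere*
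$$\frac1{L^6\Lambda}\le-q'\le L,\qquad |Z_j'|\le2L^2,\qquad \bar h(B)=B.$$
*If $\ell\ge\ell_0$, then $h_j\in[-\ell+1,K+\ell-1]$ for every incoming balance in $\mathcal A$.*

*Proof.* Let $\Lambda_t=\sum_{s=0}^{T-t}\rho^s$. We show by backward induction that $\bar V^*$ is the planner's value, that its derivative is $p^*$, and that $p^*$ and $\Pi_j$ are Lipschitz with
$$\frac{(p^*)^2}{L^3\Lambda_t}\le-p^{*\prime}\le L,\qquad |\Pi_j'+x\,p^{*\prime}|\le2L^2\quad\text{for }x\in[0,L].\tag{A.1}$$
This is immediate at $T$. Assume it at $t+1$. Then $|Z_j'|\le2L^2$, and Jensen's inequality gives
$$L\ge-q'\ge\frac{q^2}{\rho L^3\Lambda_{t+1}}\ge\frac1{L^6\Lambda}.$$

The largest average profit from an average supply $x$ is $\bar\pi(P(x))+xP(x)$, and its derivative is $P(x)$. Also $\bar Z(B)+Bq(B)=\rho\,\mathbb E\bar V^*(t+1)$. Hence
$$S(B):=\bar\Phi(B)+Bg(B)$$
is the objective in the planner's Bellman equation, and $S'=g$. This identifies $B^*$ and $\bar V^*=S(B^*)$, and the envelope theorem gives $\bar V^{*\prime}=p^*$. The identity $S'=g$ also says that $\bar\Phi'=-Bg'$, that is, $\bar h(B)=B$.

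Where $B^*$ is interior, $W=B^*+P^{-1}(q(B^*))$. So $B^*$ is bi-Lipschitz there, with derivative $\lambda\in(0,1)$. On either side of that interval it is constant. The chain rule gives (3.1), and (3.1) gives both upper bounds in (A.1). The lower bound is clear when $B^*\in\{0,K\}$. In the interior $q=p^*$, so
$$\frac1{|p^{*\prime}|}=\frac1{|P'|}+\frac1{|q'|}\le\frac{L^3(1+\rho\Lambda_{t+1})}{(p^*)^2}=\frac{L^3\Lambda_t}{(p^*)^2}.$$

Finally, for an incoming balance $c\in\mathcal A$, the numerator in (2.4) is within $3L^2$ of $|P'|c$. Thus $h_j+\ell$ and $K+\ell-h_j$ are both at least $(|q'|\ell-3L^2)/|g'|$. This is at least $1$ when $\ell\ge\ell_0$, because $|g'|\le2L$. ∎

**Lemma A.2.** *Consider the game (2.3), with $g,\Phi_j\in C^1[0,K]$, $0<\kappa_0\le-g'\le\kappa_1$ and $\bar h(B)=B$. Put $h_j^*=h_j(B^*)$, and suppose that*
$$h_j^*\in\mathcal A,\qquad |h_j(B)-h_j^*|\le k_j|B-B^*|,\qquad \sum_jk_j^2\le(\kappa_0J/\kappa_1)^2.\tag{A.2}$$
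*Then the requests in Step 4 of Section 3 form a Nash equilibrium. In every mixed equilibrium, $B=B^*$ almost surely and $\mathbb Eu_j=\Phi_j(B^*)+B^*g(B^*)$. If $0<B^*<K$, then $\mathbf a=\mathbf h^*$ almost surely.*

*Proof.* The projection $\mathbf a\mapsto\mathbf b$ is piecewise affine, so $u_j$ is Lipschitz and has one-sided derivatives in $a_j$. A small move of $a_j$ is of one of two kinds. A *free* move changes $B$ and has slope (2.5). A *rationed* move leaves $B\in\{0,K\}$ unchanged and has slope $m_jg(B)$, where $m_j\in[0,1]$ is the one-sided derivative of $b_j$.

If $\bar a<0$, at least two balances are below $K+\ell$, since otherwise $J\bar b\ge(J-1)(K+\ell)-\ell>0$. A change in the request of such a farmer is offset equally by all farmers whose balances can move, so she has $m_j\ge1/2$. The symmetric statement holds if $\bar a>K$.

Let $d_j$ be a Borel function of $a_j$ with $a_j+d_j\in\mathcal A$. Let $\Delta_j$ be the right derivative at $s=0$ of $u_j(a_j+sd_j,\mathbf a_{-j})$. In equilibrium, dominated convergence gives $\mathbb E\Delta_j\le0$.

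*Case 1: $0<B^*<K$.* Here $g(0)>0=g(B^*)>g(K)$. Take $d_j=h_j^*-a_j$. We show that $\sum_j\Delta_j>0$ unless $\mathbf a=\mathbf h^*$, which forces $\mathbf a=\mathbf h^*$ almost surely.

Suppose $0\le\bar a\le K$. A free move has
$$\Delta_j=d_jg+\frac{|g'|}J\,d_j\bigl(d_j+h_j(B)-h_j^*\bigr)\ge d_jg-\frac{\kappa_1k_j^2}{4J}(B-B^*)^2.$$
A rationed move is downward at $\bar a=0$ or upward at $\bar a=K$. Then $d_jg<0$, and the same lower bound holds. Summing over $j$,
$$\sum_j\Delta_j\ge J(B^*-B)g(B)-\tfrac14\kappa_0J(B-B^*)^2\ge\tfrac34\kappa_0J(B-B^*)^2.\tag{A.3}$$
If $B=B^*$, the sum equals $|g'|\sum_jd_j^2/J$.

Suppose $\bar a<0$, so that $\tau>0$ and $a_j\le b_j$. Let $n\ge2$ be the number of farmers with $a_j+\tau\le K+\ell$. We claim that
$$\Delta_j\ge(1-1/n)\,g(0)\,(h_j^*-b_j).$$
A downward move has $m_j\le1-1/n$, and an upward move with $b_j<K+\ell$ has $m_j=1-1/n$. In these cases, and when $d_j=0$, the claim follows from $d_j\ge h_j^*-b_j$. For an upward move with $b_j=K+\ell$, we have $\Delta_j\ge0\ge h_j^*-b_j$. Summing gives $\sum_j\Delta_j\ge(1-1/n)g(0)JB^*>0$. The case $\bar a>K$ is symmetric.

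Conversely, let the other farmers request $\mathbf h^*_{-j}$. For free moves $a_j=h_j^*+J(B-B^*)$, so (2.5) has the sign of $B^*-B$, because $k_j\le J$. Rationed slopes have the same sign or vanish. Hence $h_j^*$ is a best response.

*Case 2: $B^*=0$.* Here $g(B)\le-\kappa_0B$ and $\bar h^*=0$. Since $\kappa_1k_j\le\kappa_0J$, the slope (2.5) is negative whenever $a_j>h_j^*$. Rationed slopes are nonpositive.

Take $d_j=-(a_j-h_j^*)^+$, so that $\Delta_j\ge0$ everywhere. If $\bar a>0$, some farmer has $a_j\ge b_j>h_j^*\ge-\ell$. Her move is either free, or rationed at $B=K$ with $m_j\ge1/2$. So $\Delta_j>0$ for her. It follows that $B=0$ almost surely.

Now $\mathbb Eu_j=\Phi_j(0)+g(0)\mathbb Eb_j$. Requesting $-\ell$ keeps $B=0$ and gives $b_j\le0$, so $g(0)\mathbb Eb_j\ge0$ for every $j$. These numbers sum to zero, so they all vanish.

Conversely, let all other farmers request $-\ell$. If $\bar a>0$, then
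$$a_j>(J-1)\ell\ge-\sum_{i\ne j}h_i^*=h_j^*.$$
Hence $u_j$ is nonincreasing in $a_j$, and $-\ell$ is a best response.

*Case 3: $B^*=K$.* The substitution $a_j\mapsto K-a_j$ reduces this to Case 2. It replaces $g$, $\Phi_j$ and $h_j$ by $-g$, $\Phi_j+Kg$ and $K-h_j$. ∎

*Proof of the theorem.* We verify the hypotheses of Lemma A.2 at every state. In both cases below, $q'$ and $Z_j'$ are continuous, so Lemma A.1 gives $h_j^*\in\mathcal A$.

Assume (S). Given the next regime, let $f$ be the density and write $R_j=\Theta_j(\bar R)$. Then $q'(B)/\rho$ and $Z_j'(B)/\rho$ are averages over regimes of
$$\int p^{*\prime}(y)f(y-B)\,dy\qquad\text{and}\qquad\int\bigl[\Pi_j'(y)+p^{*\prime}(y)\Theta_j(y-B)\bigr]f(y-B)\,dy.$$
Translating $f$ by $x$ changes it by at most $L|x|$ in $L^1$. By (A.1), $q'$ and $Z_j'$ are therefore Lipschitz with a constant depending only on $L$. By (2.4), $h_j$ is $C(L)\ell$-Lipschitz. With $\kappa_0=1/L$ and $\kappa_1=2L$, condition (A.2) holds for $J\ge C\ell^2$.

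Assume (Lin). An affine policy is either constant at $0$ or $K$, or interior for all incoming banks in $(0,K)$. So $B^*g(B^*)$ is affine in the incoming bank. Each $\pi_j$ is a convex quadratic. By backward induction, $q$ is affine, and $Z_j$ and $\Phi_j$ are convex quadratics. Thus we may take $\kappa_0=\kappa_1$, and $h_j$ is affine with slope $k_j\ge0$. Since $\bar h(B)=B$, we have $\sum_jk_j=J$, which gives (A.2).

Payoffs in year $T$ equal $V^*$. If an SPE has payoffs $V^*$ after every history of date $t+1$, then its requests at date $t$ form an equilibrium of (2.3). Lemma A.2 gives $B=B^*$ and the payoffs $\Phi_j(B^*)+B^*g(B^*)=V_j^*$. This proves the assertions about all SPE by induction. The same induction and the one-shot deviation principle show that the Markov profile of Section 3 is an SPE. ∎

### A.2 Proof of Theorem 4.1

Constants here depend only on $L$ and $\ell$. Fix an SPE. Let $\epsilon_t$ be the supremum of $(V_j^*-V_j)^+$ over farmers and histories of date $t$, where $V_j$ is the equilibrium continuation payoff. Then $\epsilon_T=0$.

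At a history of date $t<T$, put $\hat B=[\mathbb E\bar a]_{[0,K]}$. Requests are independent and bounded, so $\mathbb E|B-\hat B|\le CJ^{-1/2}$. This remains true after any unilateral deviation.

The request $-\ell$ always gives $b_j\le0$, and the request $K+\ell$ always gives $b_j\ge K$. The functions $\Phi_j$ and $g$ are $C$-Lipschitz. Choosing between the two requests by the sign of $g(\hat B)$ yields
$$V_j\ge\Phi_j(\hat B)+Kg(\hat B)^+-\epsilon_{t+1}-CJ^{-1/2}.\tag{A.4}$$
No continuation gives a higher average payoff than the planner's. Hence
$$\bar V\le\mathbb ES(B)\le\bar\Phi(\hat B)+\hat Bg(\hat B)+CJ^{-1/2}.$$
Averaging (A.4), and using $-g'\ge1/L$ and the optimality of $B^*$, we obtain
$$L^{-1}(\hat B-B^*)^2\le(B^*-\hat B)g(\hat B)\le Kg(\hat B)^+-\hat Bg(\hat B)\le\epsilon_{t+1}+CJ^{-1/2}.$$

Put $x_t=\min\{1,\epsilon_t+J^{-1/2}\}$. Then $|\hat B-B^*|\le C\sqrt{x_{t+1}}$. Since $V_j^*=\Phi_j(B^*)+Kg(B^*)^+$, inequality (A.4) gives $x_t\le C\sqrt{x_{t+1}}$ with $C\ge1$. Starting from $x_T=J^{-1/2}$, we get $x_t\le C^2J^{-2^{-(T-t+1)}}$. So at every history
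$$|\hat B-B^*|+\mathbb E|B-B^*|\le CJ^{-2^{-T-1}}.\tag{A.5}$$

The policy $B^*$ is $1$-Lipschitz, so these errors at most add up along the path. This bounds the prices. The loss of average payoff equals $\sum_{t<T}\rho^t\,\mathbb E[S(B^*)-S(B)]$, which obeys the same bound. ∎

### A.3 Proof of Theorem 2.5

Constants $c,C>0$ and all error terms now depend only on $L,\ell,T,\eta$, and $J$ is large. We use two published results.

**(E1)** Consider a finite-horizon game with observed past moves, compact action sets, continuous payoffs, finitely many exogenous moves of nature and public randomization. Its set $\mathcal E$ of SPE payoff vectors is nonempty, compact and convex, and has a closed graph in the starting state. A mixed equilibrium of the first stage, with continuation payoffs given by a Borel selection from the next stage's sets $\mathcal E$, extends to an SPE [12, 16].

**(E2)** Let a bounded payoff correspondence on a product of compact metric action sets have a closed graph and nonempty convex values. Then it has a Borel selection for which the game has a mixed equilibrium [19].

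*Local estimates.* Let $\eta'=\eta/(2L)$. If $|W-W_\omega|\le\eta'$, the planner's stocks at all later nodes also move by at most $\eta'$. Each node therefore stays in the same case of (3.1). By backward induction, $q'$ and $Z_j'$ are $C$-Lipschitz for $|B-B_\omega|\le\eta'$. So $g'$, $\Phi_j'$ and $h_j$ are $C$-Lipschitz in $(W,B,w_j)$ on these neighborhoods.

While $W$ and $B$ stay in these neighborhoods, two estimates hold. At an active node all moves are free, and
$$\partial^2u_j/\partial a_j^2=2g'/J+O(J^{-2})\le-1/(LJ).\tag{A.6}$$
At a corner, say with $B_\omega=0$, we have $g\le-\eta/2$ and $B<K$. Raising the request from $-\ell$ to $a_j$ raises $b_j$ by at least $\min\{(a_j+\ell)/2,K\}$, and raises $B$ by at most $(a_j+\ell)/J$. Hence
$$u_j(a_j,\mathbf a_{-j})\le u_j(-\ell,\mathbf a_{-j})-c\,(a_j+\ell).\tag{A.7}$$
Corners with $B_\omega=K$ are symmetric, and we omit them below.

Set $\eta_T=\eta'/2$ and $\eta_t=c_0\eta_{t+1}$, for a sufficiently small constant $c_0\le1/8$.

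*Part (b).* Existence follows from (E1), and the last sentence follows from Lemma A.1. We show by backward induction that, at a node $\omega$ of date $t$ with $|W-W_\omega|\le\eta_t$, every SPE has payoffs $V^*$ and, if $t<T$, has $B=B^*$.

By the induction hypothesis, the true payoff equals $u_j$ whenever $|B-B_\omega|\le\eta_{t+1}$. It is always bounded by $C$. Let $\Omega_j$ be the event, determined by $\mathbf a_{-j}$, that $|B-B_\omega|\le\eta_{t+1}$ for every request of farmer $j$.

By (A.5), $|\hat B-B_\omega|\le\eta_{t+1}/4$. Hoeffding's inequality then gives $\mathbb P(\Omega_j^c)\le2e^{-cJ}$. So her expected payoff from any request $x$ is within $Ce^{-cJ}$ of
$$F_j(x)=\mathbb E[u_j(x,\mathbf a_{-j})\mid\Omega_j].$$
By (A.6) or (A.7), $F_j$ has a unique maximizer, and her request is almost surely within $o(1)$ of it. Hence $\bar a$ is almost surely within $o(1)$ of its mean, and $\mathbb P(\Omega_j)=1$. Thus $F_j$ is her exact payoff, and all requests are pure.

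At a corner, (A.7) gives $a_j=-\ell$ for all $j$, so $\mathbf b=0$. At an active node, $h_j^*\in\mathcal A$ by the hypothesis and the choice of $c_0$. The computation leading to (A.3), and the sentence after it, use (A.2) only at the realized $B$. They therefore apply, and give $\mathbf a=\mathbf h^*$. In both cases $B=B^*$ and the payoffs are $V^*$.

*Part (a).* Now $\mathbf b=\mathbf a$. Call a farmer *stray* at date $t$ if her incoming balance differs from its target by more than $\eta_t$. We prove two claims by backward induction.

1. With at most $t$ strays, $\mathcal E$ contains a vector within $\zeta_t/J$ of $\mathbf V^*$ in every coordinate, where $\zeta_t\to0$ as $J\to\infty$.
2. With no strays, $\mathbf V^*\in\mathcal E$.

Both hold at $T$. For $t<T$, put $\zeta=\max\{\zeta_{t+1},1/J\}$. Let $I_j=[0,K]$ for strays, and let $I_j=[0,K]\cap[b_j^\circ-\eta_{t+1},b_j^\circ+\eta_{t+1}]$ for the others.

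Any profile in $\prod_jI_j$, and any unilateral deviation from it, leaves at most $t+1$ strays and has $|B-B_\omega|\le\eta'$. For these profiles, intersect next year's sets $\mathcal E$ with the closed box of radius $\zeta/J$ around $\mathbf V^*$. The result has nonempty convex values and a closed graph. By (E2), some Borel selection of continuation payoffs admits a mixed equilibrium on $\prod_jI_j$. Extend the selection with the same accuracy to unilateral deviations, and by any Borel selection from $\mathcal E$ elsewhere. We show that nobody gains by leaving $I_j$.

At a corner, (A.7) gives $a_j\le C\zeta/J$ almost surely and excludes requests outside $I_j$. The payoffs are $V_j^*+O(\zeta/J)$.

At an active node, let $\hat a_j$ maximize $F_j(x)=\mathbb Eu_j(x,\mathbf a_{-j})$ over $I_j$. By (A.6), $|a_j-\hat a_j|\le C\sqrt\zeta$ almost surely, so $\operatorname{Var}B\le C\zeta/J$. Put $\hat B=\mathbb EB$ and $\xi=Jg(\hat B)/|g'(\hat B)|$. Since $g'$ is Lipschitz,
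$$J\,\mathbb E\,g\bigl(B+(x-a_j)/J\bigr)=Jg(\hat B)+O(\sqrt\zeta)\qquad\text{for }|x-\hat a_j|\le C\sqrt\zeta.\tag{A.8}$$
The first-order condition for $\hat a_j$ and (2.5) now give
$$\hat a_j=[h_j(\hat B)+\xi]_{I_j}+O(\sqrt\zeta).\tag{A.9}$$
Also $|\hat B-B^*|\le C|\xi|/J$, so $|h_j(\hat B)-h_j^*|\le|\xi|/2$.

By the choice of $c_0$ and the hypothesis on the targets, a farmer who is not stray has $h_j^*\in I_j$ at distance at least $\eta_{t+1}/2$ from both ends. If $\xi>0$, then $\hat B<B^*$, and averaging (A.9) yields
$$0>\hat B-B^*\ge\tfrac14\min\{\xi,\eta_{t+1}\}-C\sqrt\zeta.$$
The case $\xi<0$ is symmetric, so $\xi=O(\sqrt\zeta)$.

Thus, for farmers who are not stray, $\hat a_j$ is at distance at least $\eta_{t+1}/4$ from the ends of $I_j$. By (A.6), leaving $I_j$ costs at least $(c-2\zeta)/J>0$. By (A.8) and the variance bound, the payoffs are $V_j^*+O(\sqrt\zeta/J)$. Claim 1 follows from (E1).

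If there are no strays, prescribe $\mathbf h^*$ at an active node and $0$ at a corner. Continue with $\mathbf V^*$ on $\prod_jI_j$, and with accuracy $\zeta/J$ after other unilateral deviations. At $\mathbf h^*$ the slope (2.5) vanishes. By (A.6) or (A.7), deviations inside $I_j$ do not gain, and those outside lose at least $(c-\zeta)/J$. This proves Claim 2.

There are no strays initially, so some SPE has payoffs $\mathbf V^*$. It attains the planner's value. Since $S$ is strictly concave, it has $B=B^*$ almost surely in every year. ∎

### A.4 Proof of Theorem 4.2

In year $i$ of a cycle, put $y_{j,i}=w_j-b_j-15$ and $z_i=\bar y_i$. Everyone consumes $15+z_i$, the price is $\rho^{-i}(M-z_i)$, and $|z_i|\le6$. Let $c_j$ and $c_j'$ be the balances carried into and out of the cycle. Up to a constant, the profit of farmer $j$ over the cycle, discounted to its start, is
$$M(c_j-c_j')+U_j,\qquad U_j=\sum_i\bigl(z_i^2/2-z_iy_{j,i}\bigr).\tag{A.10}$$

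*Part (b).* If $\rho^2(M+6)<M-6$, the planner carries nothing between cycles. She banks $\bar c/2$ in year 0 of a two-year cycle. In the last cycle she banks $1/2+2\bar c/3$ in year 0. In year 1 she banks $5/4+B/2$, where $B$ is the incoming bank. These amounts equalize the remaining $z_i$ and always lie in $[0,4]$. So (Lin) holds, and Theorem 2.3 applies.

*Part (a).* The constants in $O(\cdot)$ are absolute, and $J$ is large. Call $\mathbf c$ *small* if $\sum_jc_j\le1/2$.

**Step 1: the last two years of a cycle.** Suppose that nothing is carried out of the cycle. Write the values that $y_j$ would take in these two years, with no banking between them, as $s_j+d_j$ and $s_j-d_j$. If farmer $j$ banks $b_j$, put $\gamma_j=b_j-d_j$ and $\mu=(J-1)\bar\gamma$. The two years contribute
$$\bar s^2-2\bar ss_j+\bar\gamma^2-2\bar\gamma\gamma_j$$
to $U_j$. This is strictly concave in $b_j$, with slope $-2(\mu+\gamma_j)/J$. So an equilibrium is given by
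$$b_j=[d_j-\mu]_{[0,4]},\qquad \frac\mu{J-1}=\frac1J\sum_j\bigl([d_j-\mu]_{[0,4]}-d_j\bigr).\tag{A.11}$$
The right side is nonincreasing in $\mu$, so the solution is unique. It is $1$-Lipschitz in each $d_j$.

**Step 2: rewards in the last cycle.** Let $a_j$ be the request in year 0, and let (A.11) be played in year 1. Then $d_j=(17+a_j)/2$ for type 1, and $d_j=-6+a_j/2$ for type 2. Put
$$\alpha_j=\begin{cases}a_j-4-2c_j/3&\text{for type 1},\\ a_j+3-2c_j/3&\text{for type 2},\end{cases}\qquad \nu=(J-1)\bar\alpha.$$
We have $y_{j,0}=c_j/3-\alpha_j$ and $s_j=c_j/3+\alpha_j/2$. Up to a term that depends only on $\mathbf c$, it follows that $(J-1)U_j=X_j+Y_j$, where
$$X_j=\frac{3\nu^2}{4(J-1)}-\frac32\nu\alpha_j,\qquad Y_j=\frac{\mu^2}{J-1}-2\mu\gamma_j.$$
Changing $a_j$ by $x$ changes $X_j$ by exactly
$$-\tfrac32\bigl(1-\tfrac1J\bigr)\Bigl[(\nu+\alpha_j)\,x+\bigl(1-\tfrac1{2J}\bigr)x^2\Bigr].\tag{A.12}$$

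For small $\mathbf c$, define a profile $E_0$, and a profile $E_k$ for each farmer $k$ of type 1, as follows. Type 2 requests $0$. In $E_k$, farmer $k$ requests $4$. Every remaining farmer of type 1 chooses $\alpha_j=-\nu$. The linear equation $\nu=(J-1)\bar\alpha$ gives $\nu=3+O(1/J)$, so these farmers request $1+2c_j/3+O(1/J)$.

At these profiles, and after any unilateral deviation, the right side of (A.11) equals $(6-\mu)/2+O(1/J)$ for $\mu\in[5.5,6.5]$. Its slope there is at most $-1/2+2/J$. Hence $\mu=6+O(1/J)$, and $\mu$ is $O(1/J)$-Lipschitz in the deviator's request. Moreover,
$$\gamma_j=6-a_j/2\quad\text{for type 2},\qquad \gamma_j=-\max\{\mu,(9+a_j)/2\}\quad\text{for type 1}.$$
In particular, $Y_j=72+6(a_j-3)^++O(1/J)$ for type 1. We check that each profile is an equilibrium.

- For type 2, $\nu+\alpha_j\ge17/3+O(1/J)$ and $Y_j$ has slope $6+O(1/J)$. By (A.12), $X_j+Y_j$ has slope at most $-5/2+O(1/J)$. So the request $0$ is optimal.
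- Consider a farmer of type 1 with $\alpha_j=-\nu$. If her new request is at most $5/2$, then $\mu$ and $Y_j$ do not change, and (A.12) is nonpositive. Otherwise $x\ge1$, and her gain is at most $-\frac32x^2+6(x-\frac53)^++O(1/J)\le-\frac32+O(1/J)$.
- Suppose farmer $k$ lowers her request in $E_k$ by $x\in(0,4]$. She gains at most $\frac32x(3-x)-6\min\{x,1\}+O(x/J)$, which is negative. For $x\le1/2$, the error is $O(x/J)$ because $Y_k$ has slope $6+O(1/J)$ there.

At $\mathbf c=0$, the quantity $X_k+Y_k$ equals $85.5+O(1/J)$ in $E_0$ and $78+O(1/J)$ in $E_k$. Thus
$$U_k(E_0)-U_k(E_k)\ge7/J.\tag{A.13}$$
In each of these profiles, the balances in both years are affine in small $\mathbf c$, with bounded coefficients.

If $\mathbf c$ is not small, the game in year 0 still has compact action sets and continuous payoffs, so it has a mixed equilibrium [9]. The equilibrium correspondence has a closed graph, and we fix a Borel selection.

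**Step 3: hoarding in a two-year cycle.** Here $d_j=1+c_j/2$ for type 1 and $d_j=-1+c_j/2$ for type 2. Let $\mathbf c$ be small and let $16/J\le\beta\le1/2$. Suppose that type 1 banks $\beta$ and type 2 banks nothing, so that $\mu=(J-1)(\beta-\bar c)/2$.

By Step 1, type 2 has a negative slope and is best responding. Type 1 has a slope in $[-\beta,0]$. By concavity, a deviation gains her at most $\beta^2$.

At $\mathbf c=0$, type 1 obtains $U_j=\beta-\frac34\beta^2$. In the equilibrium (A.11) she would bank $2/(J+1)$ and obtain at most $2/J$. So hoarding benefits each farmer of type 1 by at least $\beta/2$.

**Step 4: the strategies.** Put $\theta=\rho^2/2$ and
$$\beta_n=\max\Bigl\{16/J,\ \theta\,2^{-2^{(n-N+m)^+}}\Bigr\},\qquad n=1,\dots,N.$$
For large $J$, we have $\beta_n=\rho^2/4$ when $n\le N-m$, and
$$\beta_n^2\le\theta\beta_{n+1}\quad(n<N),\qquad \beta_N^2=256/J^2\le7\rho^2/J.\tag{A.14}$$

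Play starts in the *cartel* mode and follows these rules.

- Nobody carries water between cycles.
- In year 0 of cycle $n\le N$, if the mode is cartel and $\mathbf c$ is small, play Step 3 with $\beta=\beta_n$. If any farmer of type 1 deviates in such a year, the mode changes permanently to *punish $k$*, where $k$ is the least index of such a deviator. Nothing else changes the mode.
- In year 0 of a two-year cycle in all other situations, and in year 1 of the last cycle, play (A.11).
- In year 0 of the last cycle, if $\mathbf c$ is small, play $E_0$ in the cartel mode and $E_k$ when punishing $k$. If $\mathbf c$ is not small, play the selected mixed equilibrium.

We check one-shot deviations. Carrying $x>0$ into the next cycle leaves the mode unchanged. It changes the deviator's current and next values of $U_j$ by $O(x)$. This follows from the Lipschitz bounds in Steps 1 and 2 when $x\le1/2$, and from boundedness when $x>1/2$. Later cycles are unaffected. By (A.10), her gain is $-M(1-\rho^2)x+O(x)$, which is negative once $M$ is large.

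In a hoarding year, type 2 cannot gain. A farmer of type 1 who deviates in cycle $n$ gains at most $\beta_n^2$. In discounted terms, she loses at least $\rho^2\beta_{n+1}/2$ in the next cycle if $n<N$. If $n=N$, she loses at least $7\rho^2/J$, by (A.13). She gains in no later cycle. By (A.14), the deviation does not pay.

In every other year, the prescribed play is an equilibrium of the current cycle and has no effect on later cycles. The profile is therefore an SPE.

On the path of play, $z_0=-\beta_n/2$ and $z_1=\beta_n/2$ in cycle $n$, whereas the planner has $z_0=z_1=0$. The opening price is thus higher by $\beta_n/2$, and $\bar U=-\beta_n^2/4$. For $n\le N-m$, the price gap is $\rho^2/8$ and the loss is $\rho^4/64$. ∎
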